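# Oldest Deficit First: How Deficit Weights Decide the Efficiency of Greedy Soft Real-Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Largest Deficit First (LDF) with greedy task scheduling is a simple way to share $m$ cores among soft real-time users with a common period. Du and de Veciana showed that its efficiency ratio is at least $1-\rho$, where $\rho$ is the largest mean workload as a fraction of the period. We ask whether it matters in which unit each user's deficit is measured. We consider independent workloads that either have nondecreasing hazard rates or are New Better than Used in Expectation (NBUE) and bounded by the period. Workloads are truncated at the period when computing $\rho$, ties are broken in a fixed order, and stability is required from every initial state.

If each deficit is divided by the user's requirement $q$, the efficiency ratio is at least $\max\{1-\rho,\,1/(1+2\rho)\}\ge 1/3$. This is tight as $m\to\infty$, and for every $m$ when $\rho=1$. Under any weight $w(q)$ for which $q\,w(q)$ is not constant near zero, including plain LDF, the worst-case ratio is exactly $1-\rho$ for every $m$ and $\rho$, so it vanishes for tight deadlines. A retry rule attains $1/2$, the best constant that a non-preemptive policy can guarantee for all $m$.

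**Keywords:** soft real-time applications, largest deficit first, delay-based scheduling, greedy task scheduling, efficiency ratio

## 1. Introduction

A platform hosting baseband processing or video conferencing receives a batch of tasks in every period. It may drop some of them, provided each user's long-run completion rate meets a Quality of Service (QoS) requirement. Du and de Veciana [2016a] proposed a simple controller for such Soft Real-Time (SRT) users. Their policy, LDF+Greedy, sorts users by QoS deficit and feeds the tasks to the cores in that order. It needs no workload information and never preempts. They proved that it supports a fraction $1-\rho$ of the feasible region, which says little when some task needs most of a period.

Their deficit counts missing tasks. It could equally be counted in core time, or in periods of lateness, and each choice amounts to a weight on the user's deficit. Existing stability guarantees give no reason to prefer one choice to another. This raises three questions:

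- Is the loss under tight deadlines real, or only a weakness of the analysis?
- Can the choice of weights change the worst-case efficiency, and which weights are right?
- How much can any prioritization rule obtain from the greedy scheduler?

***Related Work.*** Hou, Borkar and Kumar [2009] introduced deficit-driven scheduling for one server with geometric workloads, where two different notions of debt are both optimal. Du and de Veciana [2016a] treated multiple cores and NBUE workloads. Their example showing that $1-\rho$ is tight has $\rho\to1/2$ and $m\to\infty$. A companion paper [Du and de Veciana 2016b, Theorem 3.5] gives an inner bound for weighted LDF that is the same for all weights. It is related to the local pooling analysis of longest-queue-first policies [Dimakis and Walrand 2006; Joo et al. 2009].

Dividing a backlog by its arrival rate is an old idea. It underlies Virtual Clock [Zhang 1990] and stride scheduling [Waldspurger and Weihl 1995], and it is closely related to delay-based scheduling. Delay-based policies are usually analyzed by showing that delay and queue length are proportional in the fluid limit, so that guarantees transfer from one to the other [Ji et al. 2013]. A separation is known when flows arrive and depart [van de Ven et al. 2009; Sadiq and de Veciana 2009]. Here the user population is fixed.

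Our factors of two use two classical ideas: the pairing of consecutive bins under Next Fit [Johnson 1974], and the separate treatment of the overflowing item in knapsack problems (see, e.g., [Dean et al. 2008]).

***Our Contributions.*** We call the policy with weights $1/q_i$ Oldest Deficit First (ODF). The table gives exact worst-case efficiency ratios with the greedy scheduler. The worst case is over all $m$, all initial deficits, and all workloads satisfying Assumption 1 below.

| Prioritization | Worst-case ratio | At $\rho=1$ |
|---|---|---|
| LDF, or any $w(q)$ with $q\,w(q)$ not constant near $0$ | $1-\rho$ | $0$ |
| ODF | $\max\{1-\rho,\ 1/(1+2\rho)\}$ | $1/3$ |
| LDF with retries, for $\rho>1/2$ | $1/2$ | $1/2$ |

Thus a weight function has a positive guarantee independent of the deadline if and only if it is proportional to $1/q$ near zero. The first row also shows that no weight-independent inner bound can prove the second. We use a Lyapunov function that tracks which $m$ users are oldest.

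The counterexamples for the first two rows use chosen initial deficits. For plain LDF we also give a one-core system that diverges from *every* initial state at arbitrarily low load.

***Paper Organization.*** Section 2 gives the model, and Section 3 gives bounds that hold for all weights. Section 4 analyzes ODF and Section 5 the other weights. Section 6 covers retries and the workload assumption, and Section 7 concludes. Two proofs are in the Appendix.

## 2. System Model

### 2.1 SRT Users and Workloads

We use the model of Du and de Veciana [2016a], with the period normalized to $1$. There are $n$ users and $m$ identical cores. At the start of each period, user $i$ releases one task with workload $W_i>0$. Workloads are independent across users and i.i.d. across periods. A task uses at most one core at a time and is dropped if it is unfinished when the period ends. Write

$$V_i=\min(W_i,1),\qquad \mu_i=\mathrm E[V_i],\qquad \pi_i=\Pr(W_i\le1)>0,\qquad \nu_i=\mu_i/\pi_i .$$

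Thus $\nu_i$ is the core time spent per completion when user $i$ has a core to itself. We let $\rho\in(0,1]$ be an upper bound on all the $\mu_i$.

**Assumption 1.** For all $i$ and $b\in[0,1]$, $\ \nu_i\Pr(W_i\le b)\le \mathrm E[\min(W_i,b)]$.

In words, abandoning tasks early does not make completions cheaper. If $W_i\le1$, this is exactly the NBUE property. It also holds for every distribution with a nondecreasing hazard rate, bounded or not, because $\Pr(W_i\le b)/\mathrm E[\min(W_i,b)]$ is then a running average of a nondecreasing function. This covers exponential workloads and gamma workloads of shape at least one. Assumption 1 is in force throughout, except in Section 6.2.

### 2.2 Weighted LDF with Greedy Scheduling

User $i$ has a rational requirement $q_i\in(0,1]$. Let $Y_i$ indicate that its task completes in the current period. Its deficit $X_i$ is then updated to
$$X_i'=[X_i+q_i-Y_i]^+ .$$

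Given weights $w_i>0$, *weighted LDF* ranks users by decreasing $A_i=w_iX_i$, with ties going to the lower index. The *Greedy* scheduler starts the first $m$ tasks at time $0$, and starts the next task in the ranking whenever a core becomes free before time $1$. Plain LDF has $w_i=1$.

**Definition 2.1.** **Oldest Deficit First (ODF)** is weighted LDF with $w_i=1/q_i$. We call $A_i=X_i/q_i$ the *age* of user $i$.

### 2.3 Feasibility and Efficiency

A policy *fulfills* $\mathbf q$ if, from every initial deficit vector, the time average of $\mathrm E\|\mathbf X(t)\|$ stays bounded. Du and de Veciana instead assume an irreducible chain and ask for positive recurrence. Our stability proofs also verify Foster's criterion, and in our counterexamples some deficit tends to infinity.

Let $F_\eta$ be the set of vectors fulfilled by policy $\eta$. Let $F$ be the union of these sets over all non-clairvoyant policies, which may preempt, migrate and know the distributions. The *efficiency ratio* of $\eta$ is the supremum of rational $\gamma$ with $\gamma F\subseteq F_\eta$. We write $\Gamma_\eta(m,\rho)$ for its infimum over all $m$-core systems with $\max_i\mu_i\le\rho$.

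Our examples use two observations.

- *Time sharing.* A vector strictly below the mean completion vector of a randomized one-period schedule is in $F$, since that schedule can be repeated independently.
- *Replication.* A deterministic one-core example extends to $m$ cores. Replace each user by $m$ identical copies with consecutive indices. The copies start and complete together, so each follows the one-core trajectory. Feasible requirements remain feasible.

## 3. Outer Bound and a Weight-Independent Inner Bound

For a set $S$ of users, let $T_S=\min(\sum_{i\in S}V_i,\ m)$ and $f(S)=\mathrm E[T_S]$. Lemmas 3.1 and 3.2 and Proposition 3.4 adapt arguments of Du and de Veciana [2016a; 2016b] to truncated workloads.

**Lemma 3.1.** *If $\mathbf q\in F$, then $\sum_{i\in S}\nu_iq_i\le f(S)$ for all $S$. In particular, $q_i\le\pi_i$.*

*Proof.* In a given period, fix the past, the policy's randomness and all workloads except $W_i$. Let $B_i\le1$ be the service task $i$ would receive if it never completed. By non-clairvoyance, it completes exactly when $W_i\le B_i$, and it receives service $U_i=\min(W_i,B_i)$. Assumption 1 gives $\nu_i\mathrm E[Y_i]\le\mathrm E[U_i]$. Also $\sum_{i\in S}U_i\le T_S$.

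If $\mathbf q$ is fulfilled, then $\mathrm E\|\mathbf X(t)\|$ is bounded along a subsequence. Along it, the time average of $\mathrm E[Y_i]$ is at least $q_i-o(1)$. The first claim follows, and $S=\{i\}$ gives the second. ∎

**Lemma 3.2.** *Suppose $S$ holds the $|S|$ highest priorities under Greedy. Let $J$ be the set of users in $S$ whose tasks start but do not complete. Then $|J|\le T_S$, and $T_S=m$ if some task of $S$ does not start. Moreover,*
$$\sum_{i\in S}\mu_i\Pr(i\text{ starts})\ge f(S).$$

*Proof.* Each task of $J$ sits on its own core, which has worked for $S$ throughout the period. If some task of $S$ does not start, all $m$ cores have done so. This proves the first two claims. It also shows that the $V_i$ of the started tasks of $S$ sum to at least $T_S$. Take expectations, noting that the start time of task $i$ is independent of $W_i$. ∎

We build Lyapunov functions level by level. A *step* is one period, or two periods in Section 6.1. Let $\Delta$ be $\max_iw_i$ times the number of periods in a step, so that $|A_i'-A_i|\le\Delta$.

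Call a level $y\in(0,\max_iA_i)$ *clear* if $|A_i-y|>\Delta$ for all $i$. At a clear level, the set $S=\{i:A_i>y\}$ is nonempty and is the same before and after the step. No deficit in $S$ is truncated at zero during the step.

**Lemma 3.3.** *Let $\ell_y(\mathbf A)$ vanish for $y\ge\max_iA_i$ and change by at most a constant $C$ per step. Suppose $L(\mathbf A)=\int_0^\infty\ell_y(\mathbf A)\,dy$ is bounded below. If, for some $\varepsilon>0$,*
$$\mathrm E[\ell_y(\mathbf A')-\ell_y(\mathbf A)\mid\mathbf A]\le-\varepsilon$$
*for every state and every clear level, then $\mathbf q$ is fulfilled.*

*Proof.* Levels above $\max_iA_i+\Delta$ contribute nothing. The other levels that are not clear have total length at most $2n\Delta$. Hence the drift of $L$ is at most $-\varepsilon\max_iA_i+2n\Delta(C+\varepsilon)$. Summing over time bounds the time average of $\mathrm E[\max_iA_i]$. ∎

**Proposition 3.4.** *For any weights, weighted LDF+Greedy has efficiency ratio at least $1-\rho$.*

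*Proof.* Let $\mathbf q\in\gamma F$ with $\gamma<1-\rho$, and take $\ell_y=\sum_i(\nu_i/w_i)(A_i-y)^+$. At a clear level its change is $\sum_{i\in S}\nu_i(q_i-Y_i)$. Since $\nu_i\ge\mu_i$, Lemma 3.2 gives
$$\mathrm E\sum_{i\in S}\nu_iY_i\ \ge\ f(S)-\rho\,\mathrm E|J|\ \ge\ (1-\rho)f(S).$$
By Lemma 3.1, the expected change is at most $-(1-\rho-\gamma)f(S)<0$. Apply Lemma 3.3. ∎

## 4. Performance Analysis of ODF+Greedy

**Theorem 4.1.** *Under Assumption 1, for every $m$, the efficiency ratio of ODF+Greedy is at least*
$$\gamma^*(\rho)=\max\Big\{1-\rho,\ \frac1{1+2\rho}\Big\}\ \ge\ \frac13 .$$

The intuition is that waiting users all age at the same rate, so they never overtake one another. A user whose task is cut off by the deadline therefore starts at time $0$ in the next period, unless users who have just completed are still older. In the first case, much of the lost time is recovered. In the second, the oldest users have made substantial progress. The next two lemmas quantify these effects.

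Let $\rho\ge1/2$ and $\lambda=\rho-1/2$. Define the *excess* $e_i=(\mu_i-\frac12)^+\le\lambda$, and let $e(\cdot)$ denote total excess over a set. Let $H$ and $H'$ be the $m$ highest-priority users in the current and the next period (all users if $n<m$). Both lemmas concern a set $S$ with $|S|\ge m$ that holds the highest priorities in the current period, and $J$ is as in Lemma 3.2. Expectations are conditional on the current state.

**Lemma 4.2.** $\ \mathrm E\big[\sum_{i\in S}\nu_iY_i+e(J)\big]\ \ge\ \frac12f(S)+e(H).$

*Proof.* Call a task of $S$ *early* if it starts by time $1/2$. Give each $i\in H$ the score $\min(V_i,\frac12)$. Give every other early task the score $V_i-\frac12\mathbf 1\{i\in J\}$, and give the remaining tasks the score zero.

For $i\in H$,
$$\mathrm E[\nu_iY_i]-e_i=\min(\mu_i,\tfrac12)\ge\mathrm E[\min(V_i,\tfrac12)].$$
For any other early task,
$$\nu_iY_i+e_i\mathbf 1\{i\in J\}\ge\mu_i-\tfrac12\mathbf 1\{i\in J\},$$
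and being early is independent of $V_i$. It therefore suffices to show that the total score is always at least $T_S/2$.

Fix a core, and let $v$ be the sum of the $V_i$ over its early tasks. There are three possibilities.

- Its first task has $V_i>1/2$. Then that is its only early task, so $v\le1$ and the core scores $1/2$.
- Its first task has $V_i\le1/2$, and all its early tasks complete. Then it scores $v$.
- Its first task has $V_i\le1/2$, and one early task is unfinished. Then $v\ge1$ and it scores $v-1/2$.

In each case the score is at least $v/2$ and at least $\min(v,\frac12)$.

If all tasks of $S$ are early, the total score is at least $\frac12\sum_{i\in S}V_i$. Otherwise every core works for $S$ throughout $[0,\frac12]$. Then $v\ge1/2$ on every core, and the total is at least $m/2$. ∎

**Lemma 4.3.** *Under ODF, suppose $H'\subseteq S$, and let $k=\sum_{i\in H'}Y_i$. Then $|J\setminus H'|\le T_S-(m-k)$.*

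*Proof.* Users who do not complete all age by exactly $1$, so they keep their relative order. In this order the members of $J$ come first. The $m-k$ members of $H'$ who did not complete are the first $m-k$ in this order. Hence
$$|J\setminus H'|=\big(|J|-(m-k)\big)^+ .$$

By Lemma 3.2, $|J|\le T_S$, so it remains to show that $m-k\le T_S$. If all tasks of $S$ start, these $m-k$ users belong to $J$. Otherwise $T_S=m$. ∎

*Proof of Theorem 4.1.* For $\rho\le1/2$ we have $\gamma^*(\rho)=1-\rho$, and Proposition 3.4 applies. So let $\rho>1/2$, $\gamma<1/(1+2\rho)$ and $\mathbf q\in\gamma F$. By Lemma 3.1, $q_i\le\gamma\pi_i\le\gamma$. Define
$$\ell_y(\mathbf A)=\sum_i\nu_iq_i(A_i-y)^++\sum_{i\in H}\Big[\lambda\gamma(A_i-y)^+-e_i\mathbf 1\{A_i>y\}\Big].$$
Its changes are bounded, because the sum of the $m$ largest coordinates of a vector is Lipschitz. Its integral
$$L(\mathbf A)=\tfrac12\sum_i\nu_iq_iA_i^2+\sum_{i\in H}\big(\tfrac12\lambda\gamma A_i^2-e_iA_i\big)$$
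is bounded below. Fix a clear level. On its set $S$ we have $A_i'=A_i+1-Y_i/q_i$.

*Case $|S|<m$.* Here $S\subseteq H\cap H'$, so the expected change of $\ell_y$ is
$$\sum_{i\in S}(\nu_iq_i+\lambda\gamma)(1-\pi_i/q_i)<0 .$$

*Case $|S|\ge m$.* Here $H,H'\subseteq S$. Since $H$ has the largest total age among sets of $m$ users, and $1/q_i\ge1/\gamma$,
$$\sum_{i\in H'}A_i'\le\sum_{i\in H}A_i+m-k/\gamma .$$
Write $f=f(S)$. By Lemma 3.1, the change of $\ell_y$ is at most
$$\gamma f+\lambda\gamma m-\Big[\sum_{i\in S}\nu_iY_i+\lambda k+e(H')-e(H)\Big].\tag{1}$$
Lemma 4.3 gives $e(J)\le e(H')+\lambda(T_S-m+k)$. By Lemma 4.2, the bracket in (1) therefore has mean at least $f/2+\lambda(m-f)$. Using $f\le m$, the expected change is at most
$$-\big(\tfrac12-\gamma-\lambda\big)f-\lambda(1-\gamma)m\ \le\ -\tfrac12\big(1-\gamma(1+2\rho)\big)f\ <\ 0 .$$

There are finitely many sets $S$, so Lemma 3.3 applies. ∎

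No better bound holds uniformly in $m$. The following is proved in Appendix A.1.

**Theorem 4.4.** *For $m\ge2$ and $\rho\in(0,1]$, $\ \Gamma_{\rm ODF}(m,\rho)\le\gamma^*(\rho)/(1-\rho/m)$. For every $m\ge1$, $\ \Gamma_{\rm ODF}(m,1)=1/3$. Deterministic workloads suffice for the upper bounds.*

## 5. Performance Analysis under Other Weights

Now let $w_i=w(q_i)$ for an arbitrary positive function $w$. The weighted deficit of a waiting user climbs at rate $r(q_i)=q_i\,w(q_i)$. ODF is the case of constant $r$.

**Theorem 5.1.** *If $r$ is not constant on any interval $(0,\varepsilon)$, then $\Gamma_w(m,\rho)=1-\rho$ for every $m\ge1$ and $\rho\in(0,1]$. Deterministic workloads suffice for the upper bound.*

Intuitively, a user with a large task and a slow climb can be overtaken, period after period, by just enough small tasks to make it miss the deadline. Any difference in climbing rates can be exploited in this way.

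*Proof.* Proposition 3.4 gives the lower bound. For the upper bound we may take $m=1$, by replication. The users who complete in a period then form a prefix of the ranking.

**The system.** Fix an integer $N\ge2/\rho$, and let $g=\lfloor(1-\rho)N\rfloor+1$. Then $g<N$ and $g/N+\rho>1$. There are two kinds of users:

- $K>1/\rho$ *heavy* users, with the lowest indices, workload $\rho$ and requirement $q_0$;
- $Gg$ *light* users, with workload $1/N$ and requirement $q_1$.

We will choose the requirements so that $\kappa=r(q_0)/r(q_1)<1$. Put
$$\theta=(1-\kappa)q_1,\qquad D=\kappa q_1/q_0,\qquad \sigma=D/K .$$
A period can serve one heavy user or up to $N$ light users. By time sharing, $\mathbf q/\gamma\in F$ whenever
$$\gamma>Kq_0+q_1+q_1G\,(1-\rho+1/N).\tag{2}$$

**The dynamics.** Define the *position* of user $i$ as
$$x_i(t)=B+q_1t-w_iX_i(t)/w(q_1),$$
where $B$ is a large constant. Users are served in order of increasing position. Ignore truncation at zero for now. In each period, a light position increases by $Y_i$ and a heavy position increases by $\theta+DY_i$.

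Start light user $j$ at $j\theta/g$, for $0\le j<Gg$. Start the heavy users at $u,u+\sigma,\dots,u+(K-1)\sigma$, with $u=\theta$. If $k$ heavy users complete in a period, then $k<K$, and the heavy positions keep this form with $u$ replaced by $u+k\sigma+\theta$. The heavy user at $u+k\sigma$ failed, so every light user that completed had a position below $u+k\sigma$. Consequently, at the start of every period, no light user has ever completed a task from a position $\ge u-\theta$.

For integers $R\ge0$, let $I_R=[R+\theta,\ R+G\theta]$. If $u\in I_R$, then $[u-\theta,u)$ contains $g$ of the points $R+j\theta/g$. The corresponding light users have not moved past these points, so they precede all heavy users. Hence:

> While $u\in I_R$, no heavy user completes, and $u$ grows by exactly $\theta$ per period.

It suffices to arrange that $u(t)\le q't+O(1)$ for some $q'<q_1$. Indeed, all positions are at most $u(t)+O(1)$. For large $B$, truncation then never occurs, and all deficits diverge.

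**The parameters.** Let $0<\varepsilon<1/(5g)$. Since $r$ is not constant on $(0,\varepsilon)$, there is $q^*<\varepsilon$ such that $r(q)\not\to r(q^*)$ as $q\to0$. So for some $\kappa_0<1$, at least one of the following choices gives $\kappa\le\kappa_0$.

1. Take $q_0=q^*$ and $q_1$ arbitrarily small. Set $c=2+\lceil\kappa_0/((1-\kappa_0)q_0)\rceil$, so that $c\ge2+D/\theta$. Take $q_1\le\varepsilon/c$.
2. Take $q_1=q^*$ and $q_0<\varepsilon$ arbitrarily small. Set $c=4$.

Let $G=\lceil1/q_1\rceil+c+1$. Unless stated otherwise, let $K=\lfloor1/\rho\rfloor+1$.

If $(G+2)\theta\ge1$, increase $G$ by $3$. The intervals $I_R$ then cover $[\theta,\infty)$, and $q'=\theta$ works.

So assume $(G+2)\theta<1$, which makes the intervals disjoint. We show that $u$ spends at least $G-c$ periods in each of them. Then $q'=1/(G-c)$ works.

*Case 1.* Here $u$ advances by at most $\theta+D$ per period. It therefore enters $I_R$ below $R+2\theta+D$, and stays for at least $G-2-D/\theta\ge G-c$ periods.

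*Case 2.* The inequality $(G+2)\theta<1$ gives $\kappa>7\theta\ge7(1-\kappa_0)q_1$. Hence $D\theta\to\infty$ as $q_0\to0$. For small $q_0$ we can thus choose an integer $K>1/\rho$ with
$$1-(G-1)\theta\ \le\ \sigma\ \le\ 1-(G-2)\theta .$$
Then $\sigma>3\theta$ and $\sigma\ge\kappa-5\theta$. So $\kappa\le3\sigma$, and $Kq_0=\kappa q_1/\sigma\le3q_1$.

We show by induction on $R$ that some period begins with $u\in[R+\theta,R+5\theta]$ and all light positions at least $R$. This holds initially for $R=0$. From such a state, $u$ stays in $I_R$ for at least $G-4>5g$ periods.

Let $b$ be the number of light users ahead of all heavy users. Initially $b\le5g$, and during these periods $b'\le(b-N)^++g$. Since $g<N$, we have $b\le g$ in the first period with $u>R+G\theta$. In that period, all remaining light users with positions below $R+1$ complete.

The first heavy user completes in that period or the next, at some $u\in(R+G\theta,\ R+(G+2)\theta]$. The second heavy user is at $u+\sigma>R+1+\theta$. It is preceded by the light users $j<g$, so it fails. The next value of $u$ therefore lies in $(R+1+2\theta,\ R+1+5\theta]$. This completes the induction.

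**Conclusion.** In all cases $\mathbf q$ is not fulfilled. Moreover, $Kq_0+q_1=O(\varepsilon)$ and $q_1G=1+O(\varepsilon)$, with constants depending only on $\rho$. Let $\varepsilon\to0$ and then $N\to\infty$ in (2). ∎

Case 2 also covers weights that depend only on a user's workload distribution, such as deficits measured in core time. For such weights, $\kappa\to0$ as $q_0\to0$.

**Corollary 5.2.** *For every $m$, $\Gamma_w(m,1)>0$ if and only if $w(q)$ is proportional to $1/q$ on some interval $(0,\varepsilon)$.*

*Proof.* Necessity is Theorem 5.1. Conversely, for $\gamma<\min(\varepsilon,1/3)$, the policy coincides with ODF on $\gamma F$, and Theorem 4.1 applies. ∎

For plain LDF, the collapse does not depend on a chosen initial state. The following is proved in Appendix A.2.

**Proposition 5.3.** *For every $n\ge10$, there is a one-core system of $n+1$ users, with NBUE workloads satisfying Assumption 1, and a vector $\mathbf q$ such that:*

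1. *$\mathbf q/\gamma\in F$ for all rational $\gamma>(7+\ln n)/n$;*
2. *under LDF+Greedy, from every initial state and with any tie-breaking, one deficit tends to infinity almost surely.*

For large $n$, this system becomes stable if every requirement is *raised* to the largest one. The load remains $O(\ln n/n)$, and LDF then coincides with ODF. So the feasibility region of LDF+Greedy is not closed under lowering requirements.

## 6. Possible Generalizations

### 6.1 Prioritization with Memory

With one period of memory, the constant $1/3$ can be improved. *LDF with retries* groups the periods in pairs. The first period of a pair uses the LDF ranking. The second puts first the users whose tasks started but did not complete in the first period. There are at most $m$ of these, and the other users follow in any order.

**Theorem 6.1.** *Under Assumption 1, LDF with retries and Greedy scheduling has efficiency ratio at least $1/2$. For any $\rho>1/2$, no non-preemptive policy guarantees a larger constant for all $m$.*

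*Proof.* A user whose task starts in the first period either completes or starts at time $0$ in the second. So its expected number of completions in the pair is at least $\pi_i\Pr(i\text{ starts in the first period})$.

Let $\mathbf q\in\gamma F$ with $\gamma<1/2$, and apply Lemma 3.3 to pairs of periods with $\ell_y=\sum_i\nu_i(X_i-y)^+$. By Lemmas 3.1 and 3.2, the expected change at a clear level is at most
$$2\gamma f(S)-\sum_{i\in S}\mu_i\Pr(i\text{ starts})\le(2\gamma-1)f(S)<0 .$$

The upper bound uses the example of Du and de Veciana [2016a]. Take $2m$ users, each with workload $m/(2m-1)$. Any $2m-1$ tasks fit with preemption and migration, but only $m$ fit without. Let $m\to\infty$. ∎

### 6.2 Unbounded NBUE Workloads

Assumption 1 cannot be replaced by NBUE alone in Theorems 4.1 and 6.1. Take $n$ users on one core. Let each workload be $1/n$ with probability $1/(2n)$, and $2$ otherwise. The mean is at least $2-1/n$, so this distribution is NBUE.

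Giving every task $1/n$ units of time yields $1/2$ completion per period on average. Under any ranking, Greedy yields at most $\sum_{k\ge1}(2n)^{-k}\le1/n$. Its efficiency ratio is therefore at most $2/n$.

## 7. Conclusion

When deadlines are tight, the unit in which deficits are measured decides the worst-case efficiency of greedy scheduling. Under Assumption 1, measuring deficits in periods of lateness guarantees $1/3$ of the feasible region, without workload information or preemption. A weight function that is not proportional to this one near zero has no such guarantee. We have not determined $\Gamma_{\rm ODF}(m,\rho)$ exactly for fixed $m$ and $\rho<1$, and we have not treated users with different periods.

## References

- B. C. Dean, M. X. Goemans and J. Vondrák. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33(4).
- A. Dimakis and J. Walrand. 2006. Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits. *Adv. Appl. Probab.* 38(2).
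- Y. Du and G. de Veciana. 2016a. Scheduling for cloud-based computing systems to support soft real-time applications. arXiv:1601.06333.
- Y. Du and G. de Veciana. 2016b. Efficiency and optimality of largest deficit first prioritization: Resource allocation for real-time applications. arXiv:1601.06331.
- I-H. Hou, V. Borkar and P. R. Kumar. 2009. A theory of QoS for wireless. *IEEE INFOCOM*.
- B. Ji, C. Joo and N. B. Shroff. 2013. Delay-based back-pressure scheduling in multihop wireless networks. *IEEE/ACM Trans. Netw.* 21(5). arXiv:1011.5674.
- D. S. Johnson. 1974. Fast algorithms for bin packing. *J. Comput. Syst. Sci.* 8(3).
- C. Joo, X. Lin and N. B. Shroff. 2009. Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks. *IEEE/ACM Trans. Netw.* 17(4).
- B. Sadiq and G. de Veciana. 2009. Throughput optimality of delay-driven MaxWeight scheduler for a wireless system with flow dynamics. *Allerton Conference*.
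- P. van de Ven, S. Borst and S. Shneer. 2009. Instability of MaxWeight scheduling algorithms. *IEEE INFOCOM*.
- C. A. Waldspurger and W. E. Weihl. 1995. Stride scheduling: Deterministic proportional-share resource management. MIT/LCS/TM-528.
- L. Zhang. 1990. Virtual Clock: A new traffic control algorithm for packet switching networks. *ACM SIGCOMM*.

## Appendix

### A.1 Proof of Theorem 4.4

We use the following result of Du and de Veciana [2016a, Section 4.3 and Appendix]. Suppose the workloads are deterministic and at most $\rho$, and $\mathbf p\in(0,1]^n$ satisfies $\sum_ip_i\mu_i\le m$. Then every positive rational vector strictly below $(1-\rho/m)\mathbf p$ is feasible. We construct one-core examples and replicate them.

**Case $\rho\le1/2$.** Take two consecutive blocks of users. Each block consists of a user with workload $\rho$, followed by users whose workloads are at most $\rho$ and total $1-2\rho+\xi$, where $0<\xi<\rho$. All users have the same requirement $q>1/2$ and the same large initial deficit.

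One block fits in a period, but the first task of the other block then fails. The blocks therefore alternate, and $\mathbf q$ is not fulfilled. On the other hand, $\mathbf q/(2q(1-\rho+\xi))$ has entries at most $1$ and load $1$ per core. Let $q\downarrow1/2$ and $\xi\downarrow0$.

**Case $\rho>1/2$.** Let $M$ be a large integer, $K=\lceil2\rho M\rceil$ and $\xi=1/(4K)$. Choose a rational $\beta$ slightly above $M/(M+K-1)$, and put $h=1/\beta$. In index order, the users are:

- a *batch*, all with requirement $\beta/M$, consisting of user $0$ with workload $\rho$ followed by $K$ pairs with workloads $\frac12-\xi$ and $3\xi$;
- one *frequent* user, with workload $1-\rho+\xi$ and requirement $\beta$.

Define a user's *stamp* as $t-A_i(t)$ plus a common constant. ODF serves users by increasing stamp. Without truncation, a stamp changes only at a completion, when it rises by $1/q_i$. Start the batch at stamp $0$ and the frequent user at stamp $h/2$, with all ages at least $Mh$.

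The batch users at stamp $0$ complete in index order and move to stamp $Mh$. At most one task of size $\frac12-\xi$ completes per period, because two of them and the task between them total $1+\xi$. Hence the frequent user's first completion is in period $K$ or later, and its $M$th is in period $K+M-1$ or later.

Up to and including the period of that $M$th completion, the frequent user precedes all users at stamp $Mh$. The first of those is user $0$, whose task cannot share a period with the frequent user's. So none of them completes.

At the end of this cycle, every stamp has risen by $Mh$, and every age has risen by at least $K+M-1-Mh>0$. No truncation has occurred. The cycle repeats, so $\mathbf q$ is not fulfilled.

The vector $\mathbf q/\beta$ has entries at most $1$, and its load per core is
$$1-\rho+\xi+\frac{\rho+K(\frac12+2\xi)}{M}.$$
As $M\to\infty$, this load tends to $1$, and we may take $\beta\to1/(1+2\rho)$. This proves the first claim.

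For $\rho=1$ we have $K=2M$, and one core can repeat the following $M+2$ periods. In each of $M$ periods it serves two tasks of size $\frac12-\xi$ and the frequent user. In one period it serves all tasks of size $3\xi$, and in one it serves user $0$. So $\mathbf q/\gamma\in F$ for $\gamma>\beta(M+2)/M$, and this bound tends to $1/3$. Replication and Theorem 4.1 give $\Gamma_{\rm ODF}(m,1)=1/3$. ∎

### A.2 Proof of Proposition 5.3

User $0$ has workload $1$ or $2$ with equal probability, and requirement $q_0=2/n$. Users $1,\dots,n$ have workload $1/n$. These workloads are NBUE and satisfy Assumption 1. Choose distinct primes $p_i\ge2n$, and set
$$a_i=\Big\lceil\frac{p_i\ln n}{n}\Big\rceil+1,\qquad\theta_i=\frac{a_i}{p_i}\le\frac{1+\ln n}{n},\qquad q_i=q_0+\theta_i .$$
A period can be given either to user $0$ or to all the others. Since $2q_0+\max_iq_i\le(7+\ln n)/n$, time sharing proves the first claim.

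Let $Z_i=X_i-X_0$. A user ranked behind user $0$ never completes, so $Y_i=1$ implies $Z_i\ge0$. Even with truncation,
$$Z_i'\ge Z_i+\theta_i-Y_i\ge\min(Z_i+\theta_i,\ \theta_i-1).$$
From some time on, therefore, $Z_i\ge\theta_i-1$ for all $i\ge1$. Let $P=\prod_ip_i$. Almost surely, a later run of periods with $W_0=2$ raises $X_0$ to at least $P+2$.

During the next $P$ periods, $X_0\ge2$ and $X_i\ge1$, so no truncation occurs. Thus $Z_i$ advances by $\theta_i$ modulo $1$ in each period. For at least $a_i-1$ residues of $t$ modulo $p_i$, the fractional part of $Z_i(t)$ lies in $(0,\theta_i)$. Since $Z_i\ge\theta_i-1$, this forces $Z_i>0$. User $i$ then precedes user $0$, who fails.

By the Chinese remainder theorem, user $0$ completes in at most
$$P\prod_{i=1}^n\Big(1-\frac{a_i-1}{p_i}\Big)\le\frac Pn$$
of these $P$ periods. So $X_0$ rises by at least $Pq_0-P/n=P/n$. The argument repeats, and $X_0\to\infty$. ∎
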